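# Optimization Guarantees for Equilibrium and Recurrent Networks With Minimal Over-Parameterization and Without Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep equilibrium networks (DEQs) and recurrent neural networks (RNNs) apply one layer arbitrarily many times. Existing proofs that gradient descent (GD) trains a nonlinear DEQ to zero loss need that layer to be a contraction, and need at least as many neurons as samples. We remove both requirements. Our results hold throughout the ordered phase of mean-field theory. For smooth activations, spherical inputs and width at most proportional to the input dimension, a DEQ or RNN with $P$ parameters has a tangent kernel bounded away from zero on $cP/\log^5P$ samples. GD on the centered and rescaled network then fits arbitrary labels at a linear rate. This sample count is optimal up to the logarithmic factor. For general data on a sphere, without rescaling, we prove convergence at a width that depends only logarithmically on the sequence length, also for ReLU. Both results come from a depth-independent bound on the Hessian spectral norm of the unfolded iteration.

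## I. Introduction

Many architectures reuse a single layer. An RNN applies it once per input, a weight-tied unfolded network such as LISTA [1] applies it repeatedly to the same input, and a DEQ [2] applies it until the state converges. Their depth is not limited by their number of parameters, and their weights are not independent of their features. Both facts obstruct the usual analysis of GD.

For a ReLU DEQ trained on $T$ samples, Ling et al. [3] give a convergence theorem at width $\tilde\Omega(T^3/\lambda^2)$, where $\lambda$ is the least eigenvalue of a limiting kernel. Truong [4] treats other activations, and Gao and Gao [5] reach width linear in $T$ in a special setting. All of these keep the layer contractive. For RNNs, Allen-Zhu, Li and Song [6] need a width polynomial in both $T$ and the sequence length. Cayci and Eryilmaz [7] obtain smaller widths for diagonal recurrent matrices.

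Two gaps remain. First, feed-forward networks can be trained with $\tilde O(T)$ parameters, as Bombari, Amani and Mondelli showed [8], whereas a DEQ of width $T$ has $T^2$ parameters. Second, mean-field theory [9], [10] predicts stability on a much larger range of weight scales than contraction allows. This range is called the ordered phase. We know of no training guarantee for nonlinear DEQs that closes either gap.

Our starting point is the work of Shah et al. [11], which builds on Liu, Zhu and Belkin [12], [13]. They view an iteration with input injection as a network and bound its Hessian through the $\infty$-norm of the backpropagated vectors. From this they deduce the modified Polyak–Łojasiewicz (PL$^*$) condition. Their layers are untied and fixed in number, their constants grow exponentially with depth, and they assume that the initial kernel is well conditioned. We use their idea for tied layers of unbounded depth. Our contributions are as follows.

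- We bound the Hessian spectral norm at initialization by $\tilde O(1/\sqrt m)$ at width $m$, at every depth and throughout the ordered phase (Theorem 3).
- We deduce linear convergence of GD at width $\tilde O(T^2/\lambda^2)$ for smooth activations, with versions for ReLU and exact soft-thresholding (Theorem 4).
- We show that the same Hessian bound also controls the *least* eigenvalue of the tangent kernel. This gives convergence with $\tilde O(T)$ parameters (Theorem 5).

We borrow Gaussian conditioning from [14], the covering of sparse changes in activation slopes from [6], and the centering of gradient features over random data from [8].

**Outline:** Section II defines the models. Section III gives the convergence criterion. Section IV contains the guarantees, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

**Notations:** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B(w_0,R)$ for a closed Euclidean ball. Positive constants $C,c$ may change between lines. They depend only on $\sigma,\gamma,\tau$ below, and on $\kappa$ in Theorem 5. We always assume $m\ge C$. A statement holds *with overwhelming probability* (w.o.p.) if, for every fixed $A$, its constants can be chosen so that it fails with probability at most $e^{-A\log^2m}$.

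## II. Problem Formulation

### A. Recurrent and Equilibrium Networks

Fix a gain $\gamma>0$. The parameter vector $w$ collects $W_1\in\mathbb R^{m\times n}$, $W_2\in\mathbb R^{m\times m}$ and $a\in\mathbb R^m$, so $P=m(m+n+1)$. On inputs $y_1,\dots,y_L\in\mathbb R^n$, the network starts from $z_0=0$ and computes

$$h_l=Mz_{l-1}+\frac{W_1y_l}{\sqrt n},\qquad z_l=\sigma(h_l),\qquad f=\frac{a^\top z_L}{\sqrt m},\qquad M=\frac{\gamma W_2}{\sqrt m}.\tag{1}$$

Finite $L$ gives an RNN. A DEQ has $y_l\equiv y$ and $L=\infty$, with $z_\infty=\lim_l z_l$. Put $N=1$ if every sample is a constant sequence, and $N=L$ otherwise.

Superscripts count backward from the output: $h^{(j)}=h_{L-j}$, and likewise $z^{(j)}$ and $y^{(j)}$. For a DEQ these equal $h_\infty$, $z_\infty$ and $y$ for every $j\ge0$.

### B. Problem Formulation

Let $F(w)\in\mathbb R^T$ collect the outputs on $T$ samples with labels $x\in[-1,1]^T$. We train all parameters by

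$$w_{t+1}=w_t-\eta J(w_t)^\top(F(w_t)-x),$$

which is GD on $\mathcal L(w)=\frac12\|F(w)-x\|^2$. Here $J$ is the Jacobian returned by backpropagation, or by implicit differentiation for a DEQ. The tangent kernel is $K=JJ^\top$.

We ask how many parameters guarantee $\mathcal L(w_t)\to0$ when the depth is unbounded and $\|M\|$ may exceed one. Positive definiteness of $K$ requires $P\ge T$.

## III. PL$^*$-Based Guarantees in Secant Form

The following variant of the standard argument [13], [15] allows activations with kinks.

**Theorem 1.** *Let $J_0=J(w_0)$ satisfy $J_0J_0^\top\succeq\lambda_0I$ with $\lambda_0>0$, and let $R\ge5\|F(w_0)-x\|/\sqrt{\lambda_0}$. Suppose that for all $w,w'\in B(w_0,R)$ there is a matrix $\bar J$ with $F(w')-F(w)=\bar J(w'-w)$ and*

$$\max\{\|J(w)-J_0\|,\|\bar J-J_0\|\}\le\sqrt{\lambda_0}/16.$$

*If $\eta\le1/(8\|J_0\|^2)$, then GD stays in the ball, converges, and satisfies $\mathcal L(w_t)\le(1-\eta\lambda_0/4)^t\mathcal L(w_0)$.*

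*Proof.* Put $r_t=F(w_t)-x$ and $J=J(w_t)$. In the ball, $\|J^\top r_t\|\ge\frac12\sqrt{\lambda_0}\|r_t\|$, which is the PL$^*$ inequality. Hence $\|(\bar J-J)^\top r_t\|\le\frac14\|J^\top r_t\|$. Also $\eta\|\bar J\|^2\le\frac12$. If $w_{t+1}$ is in the ball, then $r_{t+1}=r_t-\eta\bar JJ^\top r_t$, so

$$\|r_{t+1}\|^2\le\|r_t\|^2-\eta\|J^\top r_t\|^2.$$

This gives the rate, and also $\|w_{t+1}-w_t\|\le4(\|r_t\|-\|r_{t+1}\|)/\sqrt{\lambda_0}$. The path so far therefore has length at most $4\|r_0\|/\sqrt{\lambda_0}$. The next step has length at most $\|r_0\|/\sqrt{\lambda_0}$, so by induction the iterates never leave the ball. ∎

## IV. Optimization Guarantees

### A. Assumptions

The activation $\sigma$ is 1-Lipschitz and not affine. It has finitely many kinks, and $\sigma'$ is $\beta$-Lipschitz on each interval that they cut out. At a kink, $\sigma'$ means the right derivative. We call $\sigma$ *smooth* if it has no kinks.

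All inputs have norm $\tau\sqrt n$, where $\tau>0$. The entries of $w_0$ are independent $\mathcal N(0,1)$.

For $u\sim\mathcal N(0,q)$, put

$$\nu(q)=\tau^2+\gamma^2\mathbb E\sigma(u)^2,\qquad \chi(q)=\gamma^2\mathbb E\sigma'(u)^2.$$

Then $\nu'(q)=\gamma^2\mathbb E[u\sigma(u)\sigma'(u)]/q$. Let $q_1=\tau^2$ and $q_{l+1}=\nu(q_l)$. We assume the *ordered phase*:

$$q_l\to q_*<\infty,\qquad \rho_*:=\max\{\sqrt{\chi(q_*)},|\nu'(q_*)|\}<1.\tag{2}$$

Set $\rho=(1+\rho_*)/2$.

### B. Stability of the Unfolded Iteration

A diagonal matrix $S$ is a *slope between $h$ and $h'$* if each $S_{ii}$ lies in the closed convex hull of the values of $\sigma'$ between $h_i$ and $h_i'$. Divided differences give a slope with $\sigma(h')-\sigma(h)=S(h'-h)$. To *restart* a run at time $s$ means to reset $z_s$ to zero. The next theorem replaces contraction.

**Theorem 2.** *Fix a sample. With probability at least $1-CNe^{-cm}$ over the initial $W_1,W_2$, the following hold for all $w,w'\in B(w_0,c\sqrt m)$, with $M=M(w)$.*

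*(a) We have $\|M\|\le C$ and $\|z_l(w)\|\le C\sqrt m$. Restarting at time $s<l$ changes $h_l(w)$ by at most $C\rho^{l-s}\sqrt m$. In particular, the DEQ is well defined.*

*(b) For any slopes $S^{(j)}$ between $h^{(j)}(w)$ and $h^{(j)}(w')$, and any $i\le j$,*
$$\|S^{(i)}MS^{(i+1)}\cdots MS^{(j)}\|\le C\rho^{j-i}.$$

*(c) For all $j$, $\|h^{(j)}(w')-h^{(j)}(w)\|\le C\|w'-w\|$.*

The proof is in Appendix B. From now on we assume $m\ge C\log N$, so that the failure probability is at most $e^{-cm}$.

### C. Hessian Spectral Norm

Given $w,w'$ and slopes as above, use the weights $w$ to define

$$p^{(0)}=a/\sqrt m,\qquad \delta^{(j)}=S^{(j)}p^{(j)},\qquad p^{(j+1)}=M^\top\delta^{(j)},$$

and put

$$g=\Big(\sum_{j<L}\frac{\delta^{(j)}y^{(j)\top}}{\sqrt n},\ \ \gamma\sum_{j<L}\frac{\delta^{(j)}z^{(j+1)}(w')^\top}{\sqrt m},\ \ \frac{z^{(0)}(w')}{\sqrt m}\Big).\tag{3}$$

For divided differences, with primes denoting values at $w'$,

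$$z_l'-z_l=S_l\big[M(z_{l-1}'-z_{l-1})+(M'-M)z_{l-1}'+(W_1'-W_1)y_l/\sqrt n\big].\tag{4}$$

Unfolding (4) gives $f(w')-f(w)=\langle g,w'-w\rangle$. If instead $w'=w$ and $S^{(j)}=\operatorname{diag}\sigma'(h^{(j)})$, then $g$ is the corresponding row of $J(w)$. At initialization we denote these objects by $D^{(j)},p_0^{(j)},\delta_0^{(j)},g_0$.

**Theorem 3.** *Fix a sample and $R\le c\sqrt m$. W.o.p., $|f(w_0)|\le C\log m$, $\|g_0\|\le C$, and every $g$ attached to $w,w'\in B(w_0,R)$ satisfies*

$$\|g-g_0\|\le C\log m\times\begin{cases}R/\sqrt m&\text{if $\sigma$ is smooth},\\ (R/\sqrt m)^{1/3}&\text{if $\sigma$ has kinks and $R\ge1$}.\end{cases}$$

*The first bound also holds with kinks if $a$ is initialized at zero.*

In the smooth case the event does not depend on $R$. For twice continuously differentiable $\sigma$, letting $R\to0$ gives $\|\nabla^2f(w_0)\|\le C\log m/\sqrt m$.

*Proof.* By Theorem 2(b), $p_0^{(j)}$ is the image of $a_0/\sqrt m$ under an independent matrix of norm at most $C\rho^j$. Gaussian tails and a union bound give, w.o.p. and for all $j$,

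$$\|p_0^{(j)}\|\le C\rho^j,\qquad \|p_0^{(j)}\|_\infty\le C\rho^j(\log m+j)/\sqrt m.\tag{5}$$

Together with Theorem 2(a), this bounds $g_0$, and a Gaussian tail bounds $f(w_0)$.

For $j\ge1$, the difference $\Delta^{(j)}=\delta^{(j)}-\delta_0^{(j)}$ satisfies

$$\Delta^{(j)}=S^{(j)}M^\top\Delta^{(j-1)}+S^{(j)}(M-M_0)^\top\delta_0^{(j-1)}+(S^{(j)}-D^{(j)})p_0^{(j)}.$$

For $j=0$ the first two terms are replaced by $S^{(0)}(a-a_0)/\sqrt m$. By Theorem 2(b),

$$\|\Delta^{(j)}\|\le C\sum_{i\le j}\rho^{j-i}\Big(\frac{\rho^iR}{\sqrt m}+\|(S^{(i)}-D^{(i)})p_0^{(i)}\|\Big).\tag{6}$$

As in [11], [12], we place the $\infty$-norm on the backward vector:

$$\|(S^{(i)}-D^{(i)})p_0^{(i)}\|\le\|S^{(i)}-D^{(i)}\|_F\,\|p_0^{(i)}\|_\infty.\tag{7}$$

For smooth $\sigma$, the Frobenius norm is at most $CR$ by Theorem 2(c). If $a_0=0$, the term vanishes. With kinks, Appendix C bounds the Frobenius norm by $C\sqrt m(R/\sqrt m)^{1/3}$ for $i\le C_1\log m$. For large $C_1$, the remaining terms sum to at most $1/m$ by (5).

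Finally, (3) and Theorem 2 give $\|g-g_0\|\le C\sum_j\|\Delta^{(j)}\|+CR/\sqrt m$. ∎

### D. Conditions on the Networks to Satisfy PL$^*$

Let $\Phi(q,q',v)=\mathbb E\sigma(u)\sigma(u')$ for a centered Gaussian pair with variances $q,q'$ and covariance $v$. For two samples, define the limiting kernel by

$$\Sigma_0=0,\qquad \Sigma_l=\Phi\big(q_l,q_l,\gamma^2\Sigma_{l-1}+y_l^\top y_l'/n\big).$$

**Lemma 1.** *For constant sequences, $\Sigma_\infty=\lim_l\Sigma_l$ exists. For any two samples, at initialization, $|z_L^\top z_L'/m-\Sigma_L|\le C\log m/\sqrt m$ w.o.p.*

The proof is in Appendix C. Let $\lambda$ be the least eigenvalue of the $T\times T$ matrix of the values $\Sigma_L$.

If the last inputs of the samples are pairwise non-parallel, then $\lambda>0$. Indeed, this matrix is $\sum_i\alpha_i^2\Gamma^{\circ i}$, where $\Gamma^{\circ i}$ are entrywise powers of a correlation matrix with off-diagonal entries in $(-1,1)$. Infinitely many of the Hermite coefficients $\alpha_i$ are nonzero, because $\sigma$ is not a polynomial. By compactness, $\lambda$ has a positive lower bound that depends on the last inputs but not on $L$.

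**Theorem 4 (general data).** *Let $\omega=2$ if $\sigma$ is smooth or $a$ is initialized at zero, and $\omega=4$ otherwise. Suppose that $\lambda>0$ and*

$$m\ge C(T\log^2m/\lambda)^\omega+C\log N.$$

*With probability at least $1-1/m$, GD with $\eta\le c/T$ is well defined, converges, and satisfies $\mathcal L(w_t)\le(1-\eta\lambda/8)^t\mathcal L(w_0)$.*

*Proof.* The readout block of $J_0$ and Lemma 1 give $K(w_0)\succeq(\lambda/2)I$. By Theorem 3, $\|J_0\|^2\le CT$, and we may take $R=C\sqrt{T/\lambda}\log m$ in Theorem 1. The matrices there differ from $J_0$ by at most $C\sqrt T\log m\,(R/\sqrt m)^{1/(\omega-1)}$. The width condition makes this at most $\sqrt{\lambda/2}/16$ and ensures $R\le c\sqrt m$. ∎

The readout block has rank at most $m$, so this argument cannot handle $T>m$. Our main result uses the block of $W_1$.

**Theorem 5 (minimal over-parameterization).** *Let $\sigma$ be smooth, fix $\kappa\ge1$, and let $m/\kappa\le n\le m^\kappa$. Draw all inputs independently and uniformly from the sphere of radius $\tau\sqrt n$, one per sample for a DEQ and $L$ per sample for an RNN. Suppose that*

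$$T\le cP/\log^5P,\qquad m\ge C\log N.$$

*With probability at least $1-1/m$, both of the following hold.*

*(a) $\lambda_{\min}(K(w_0))\ge c$.*

*(b) For every $x\in[-1,1]^T$ and $\alpha\ge T$, GD on*
$$\mathcal L_\alpha(w)=\tfrac12\|\alpha(F(w)-F(w_0))-x\|^2$$
*with $\eta=c/(\alpha^2T)$ is well defined, converges, and satisfies $\mathcal L_\alpha(w_t)\le(1-c/T)^t\mathcal L_\alpha(w_0)$.*

The proof is in Appendix D. The input enters (1) in the same place as $W_1$, so the Hessian bound also controls how the backward vectors depend on the input. This forces the centered gradients of different samples to be nearly orthogonal.

**Comparison with earlier work:** When $n\asymp m$, Theorem 5 needs width $\tilde O(\sqrt T)$, against at least $T$ in [3]–[5]. It matches the feed-forward result of [8], which also assumes a smooth activation, random inputs and $m=O(n)$. Centering and rescaling the output is the device of [16], and [8] achieves the same effect through its initialization. For RNNs in the ordered phase, Theorem 4 has an additive $\log L$ where [6] has a polynomial in $L$. The analysis of [6] is at the critical ReLU gain, which (2) excludes.

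## V. Examples

Since $\|M\|\approx2\gamma$ at initialization, the contraction condition $\|M\|<1$ means $\gamma<1/2$. Condition (2) is weaker.

**ReLU:** Here $\nu(q)=\tau^2+\gamma^2q/2$ and $\chi=\gamma^2/2$, so (2) holds exactly when $\gamma<\sqrt2$. In the notation of [3], the range $\sigma_w^2<1/8$ becomes $\sigma_w^2<1$. Beyond it, $q_l\to\infty$.

**Tanh:** We have $0\le q\nu'(q)\le\nu(q)-\tau^2$, and $\nu$ is bounded. Hence $q_l$ converges and $\nu'(q_*)<1$. Only the edge-of-chaos condition $\chi(q_*)<1$ remains.

**Soft-thresholding:** Take the exact function or the smooth version of [11], with a positive threshold and the gain $\gamma=1$ used there. Then $\chi<1$, $0\le\nu'<1$ and $\nu(q)-q\to-\infty$. So (2) holds for every $\tau$, although $\|M\|\approx2$.

## VI. Conclusion

A depth-independent Hessian bound shows that GD trains equilibrium and recurrent networks throughout the ordered phase, with a nearly minimal number of parameters. The guarantees concern the kernel regime and the equilibrium reached from zero. It remains open whether Theorem 5 holds without rescaling, with kinks, or for $m\gg n$.

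## Appendix

### A. Gaussian Tools

Let $X$ be an $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. We write $o(1)$ for a quantity that, for each fixed $\epsilon>0$, exceeds $\epsilon$ in absolute value with probability exponentially small in $m$.

If $G$ has $K$ columns and independent $\mathcal N(0,1/m)$ entries, then the Chevet–Gordon inequality [17] and Gaussian concentration give, for fixed $S$,

$$\Pr\Big[\|SG\|>\frac{\|S\|_F+\|S\|\sqrt K}{\sqrt m}+\epsilon\|S\|\Big]\le e^{-m\epsilon^2/2}.\tag{8}$$

In particular, $\|X\|\le3$ except with probability $e^{-m/2}$.

Orthonormal vectors $V=[v_1,\dots,v_K]$ form a *one-sided exploration* if each $v_j$ is determined by $Xv_1,\dots,Xv_{j-1}$ and by outside randomness independent of $X$. In a *two-sided* exploration, $v_j$ may also depend on $X^\top v_i$ for $i<j$. Any computation that multiplies $K$ vectors by $X$ or $X^\top$ defines an exploration by Gram–Schmidt, adding an arbitrary new direction when a vector is dependent.

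**Lemma 2.** *(a) In a one-sided exploration, $XV$ has independent $\mathcal N(0,1/m)$ entries and is independent of the outside randomness. We can write $X(I-VV^\top)=X'(I-VV^\top)$, where $X'$ is a copy of $X$ independent of both.*

*(b) In a two-sided exploration there are $G,G'\in\mathbb R^{m\times K}$ and $\Xi\in\mathbb R^{K\times K}$, each with independent $\mathcal N(0,1/m)$ entries and with $G$ independent of $G'$, such that $\hat X=GV^\top+VG'^\top$ satisfies $(\hat X-X)V=V\Xi$.*

*Proof.* Let $\Pi_j^\perp$ project off $v_1,\dots,v_j$. Given the first $j-1$ steps, $v_j$ is fixed and the unobserved part of $X$ keeps its Gaussian law. That part is $X\Pi_{j-1}^\perp$ in (a) and $\Pi_{j-1}^\perp X\Pi_{j-1}^\perp$ in (b). This proves (a).

For (b), take an independent $\Xi$ and define the columns

$$G_j=\Pi_{j-1}^\perp Xv_j+\sum_{i<j}\Xi_{ij}v_i,\qquad G_j'=\Pi_j^\perp X^\top v_j+\sum_{i\le j}\Xi_{ji}v_i.$$

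Given the past, they are independent $\mathcal N(0,I/m)$ vectors. Checking $i<j$ and $i\ge j$ separately gives $v_i^\top\hat Xv_j=v_i^\top Xv_j+\Xi_{ij}$. Also $\Pi_K^\perp\hat Xv_j=\Pi_K^\perp Xv_j$. ∎

The next bound is of a kind familiar from strong asymptotic freeness [18]. The two parts of $\hat X$ act like creation and annihilation operators.

**Lemma 3.** *Fix $k,K\ge1$, $d\in(0,1]$ and $\epsilon>0$. Let $S_j,Q,Q'$ be deterministic matrices of norm at most one, with $\|S_j\|_F\le d\sqrt m$ and with $Q,Q'$ of rank at most $K$. Put $Z=XS_{k-1}X\cdots S_1X$. For large $m$, with probability at least $1-e^{-c_1m}$,*

$$\|Z\|\le3(k+1)d^{k-2},\qquad\|QZQ'\|\le\epsilon.$$

*The constant $c_1>0$ depends on $k,d,\epsilon$ but not on $K$.*

*Proof.* Start from a coordinate vector $u_0$ and compute $u_{i+1}=Z^\top Zu_i$ for $\lceil\log_2m\rceil$ steps. This is a two-sided exploration of length $O(k\log m)$. Let $\hat Z$ be $Z$ with $\hat X$ in place of $X$. Since $\|\Xi\|=o(1)$, telescoping gives $\|(Z-\hat Z)u_i\|=o(1)\|u_i\|$ at each step.

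Write $\hat X=A+B$ with $A=GV^\top$ and $B=VG'^\top$. By (8),

$$\|A\|,\|B\|\le1+o(1),\qquad\|S_jA\|,\|BS_j\|\le d+o(1),\qquad\|BS_jA\|=o(1).$$

In the expansion of $\hat Z$, only the $k+1$ words with every $A$ to the left of every $B$ survive. Thus $\|\hat Z\|\le(k+1)d^{k-2}+o(1)$.

Take a union bound over the $m$ starting vectors. One of them has overlap at least $m^{-1/2}$ with a top right singular vector of $Z$. For that start, some step has $\|u_{i+1}\|\ge\frac12\|Z\|^2\|u_i\|$, and hence $\|Zu_i\|\ge\frac12\|Z\|\|u_i\|$. This proves the first bound.

For the second, apply $Z$ to a basis of the range of $Q'$. This is a one-sided exploration of length at most $kK$, and $\|QZQ'\|\le\|QXV\|\|X\|^{k-1}$. Now use Lemma 2(a) and (8). ∎

**Lemma 4.** *Fix $B$. Let $V$ be a one-sided exploration of $X=W_2/\sqrt m$ with outside randomness $W_1$, and let $\mathcal Y$ be a fixed set of inputs, both of size at most $B\log m$. Let $\varphi:\mathbb R^2\to\mathbb R$ be locally Lipschitz, with $|\varphi(u)|\le B(1+\|u\|^2)$ and $\|\nabla\varphi(u)\|\le m(1+\|u\|^2)$.*

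*For $C_B\log m/\sqrt m\le\epsilon\le1$, with probability at least $1-e^{-c_Bm\epsilon^2}$,*

$$\Big|\frac1m\sum_i\varphi(h_i,h_i')-\mathbb E\varphi(u,u')\Big|\le\epsilon$$

*simultaneously for all $h=Mz+W_1y/\sqrt n$ and $h'=Mz'+W_1y'/\sqrt n$, where $y,y'\in\mathcal Y\cup\{0\}$ and $z,z'$ lie in the range of $V$ with norms at most $B\sqrt m$. Here $(u,u')$ is centered Gaussian with $\mathbb Euu'=\gamma^2z^\top z'/m+y^\top y'/n$ and the corresponding variances.*

*Proof.* Let $O$ be an orthonormal basis of the span of $\mathcal Y$. By Lemma 2(a), $\Gamma=[W_2V,W_1O]$ is standard Gaussian. We have $h=\Gamma\theta$ for the bounded vector $\theta=(\gamma V^\top z/\sqrt m,O^\top y/\sqrt n)$, and similarly $h'=\Gamma\theta'$.

Bernstein's inequality proves the claim for fixed $\theta,\theta'$. A net of mesh $m^{-5}$ has at most $e^{C_B\log^2m}$ points. When $\|\Gamma\|\le3\sqrt m$, both terms are $O(m^3)$-Lipschitz in $(\theta,\theta')$. ∎

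With an $o(1)$ error and $y\ne0$, Lemma 4 also applies to $\sigma'(u)^2$, $\sigma'(u)^2u'^2$ and $\sigma(u)\sigma'(u)u'$ in the presence of kinks. Since $\mathbb Eu^2\ge\tau^2$, each lies between two admissible functions with arbitrarily close Gaussian means.

We need two elementary inequalities. For variances in a fixed compact subset of $(0,\infty)$,

$$|\Phi(\hat q,\hat q',\hat v)-\Phi(q,q,v)|\le\gamma^{-2}\chi(q)|\hat v-v|+C(|\hat q-q|+|\hat q'-q|).\tag{9}$$

Rescaling both variables to variance $q$ costs the last term. The first term follows from the Hermite expansion $\Phi(q,q,v)=\sum_i\alpha_i^2(v/q)^i$, in which $\sum_ii\alpha_i^2=q\chi(q)/\gamma^2$.

Next, let $\pi(h,\theta)$ be the fraction of coordinates of $h$ within $\theta$ of a kink. If $S$ is a slope between two points of $B(h,R)$, then

$$\|S-\operatorname{diag}\sigma'(h)\|_F^2\le2\beta^2R^2+8R^2/\theta^2+4m\,\pi(h,\theta).\tag{10}$$

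To see this, use the bound 2 on coordinates that are near a kink or move by more than $\theta$. Use the Lipschitz property of $\sigma'$ on the rest.

### B. Proof of Theorem 2

We first treat a window of constant length at initialization.

**Lemma 5.** *There are $k$ and $r>0$ such that, for every $r_0>0$, some $t_0$ has the following property. For any inputs $y_1,\dots,y_{t_0+k}$, except with exponentially small probability:*

*(i) restarting at any time $s\le k$ changes $z_{t_0+s}$ by at most $r_0\sqrt m/4$;*

*(ii) $\|S_{t_0+k}M\cdots S_{t_0+1}M\|\le\rho^k/4$ whenever each $S_l$ is a slope between two points of $B(h_l,r\sqrt m)$.*

*Proof.* Fix $\rho_1\in(\rho_*,\rho)$. We will choose $k,\epsilon,\epsilon_1,r,t_0$ in this order. The run and its $k$ restarts define a one-sided exploration of constant length. Let $\Pi=VV^\top$. By Lemma 4 and induction, $\tau^2+\gamma^2\|z_{l-1}\|^2/m=q_l+o(1)$.

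*Step 1: restarts.* Let $z'$ be restarted at $s$, and put $v_l=\tau^2+\gamma^2z_{l-1}^\top z_{l-1}'/m$. For $l>s$, Lemma 4 and (9) give

$$|v_{l+1}-q_*|\le\chi(q_*)|v_l-q_*|+C(|q_l-q_*|+|q_{l-s}-q_*|)+o(1).$$

Since $\gamma^2\|z_l-z_l'\|^2/m=q_{l+1}+q_{l+1-s}-2v_{l+1}+o(1)$, claim (i) holds for large $t_0$.

*Step 2: the explored subspace.* Let $t_0<l\le t_0+k$, $D_l=\operatorname{diag}\sigma'(h_l)$ and $\hat z_l=z_l/\|z_l\|$. Let $v$ be any unit vector in the range of $\Pi$ orthogonal to $z_{l-1}$. The Gaussian pair attached to $(h_l,\sqrt mMv)$ has independent components, so Lemma 4 gives

$$\gamma^2\|D_l\|_F^2/m=\chi(q_l)+o(1),\quad\|D_lMv\|^2=\chi(q_l)+o(1),\quad\hat z_l^\top D_lMv=o(1).$$

The pair attached to $(h_l,Mz_{l-1})$ has covariance $q_l-\tau^2$, so

$$\hat z_l^\top D_lM\hat z_{l-1}=\nu'(q_l)\sqrt{\frac{q_l-\tau^2}{q_{l+1}-\tau^2}}+o(1).$$

Let $\mathcal S_l$ consist of the diagonal $S$ with $\|S\|\le1$ and $\|S-D_l\|_F\le\epsilon_1\sqrt m$. For any unit $v'$ in the range of $\Pi$, clip the coordinates of $\sqrt mMv'$ at level $\epsilon_1^{-1/2}$. Lemma 4, applied to $(|u|-\epsilon_1^{-1/2})_+^2$, controls the excess. This gives $\|(S-D_l)M\Pi\|\le C\sqrt{\epsilon_1}+o(1)$ on $\mathcal S_l$. For small $\epsilon_1$ and large $t_0$, all $S\in\mathcal S_l$ therefore satisfy

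$$\frac{\gamma\|S\|_F}{\sqrt m},\ \ \|SMv\|,\ \ |\hat z_l^\top SM\hat z_{l-1}|\ \le\rho_1,\qquad|\hat z_l^\top SMv|\le\epsilon.\tag{11}$$

Lemma 4 also gives $\pi(h_l,\theta)\le C\theta+o(1)$. By (10) with $\theta=r^{2/3}$, all slopes in (ii) belong to $\mathcal S_l$ when $r$ is small.

*Step 3: fixed slopes.* Condition on $W_1$ and the exploration, assuming (11) and $\|M\Pi\|\le3\gamma$. Fix $S_l\in\mathcal S_l$. By Lemma 2(a),

$$S_lM=Y_l+U_l,\qquad Y_l=S_lM\Pi,\qquad U_l=\gamma S_lX'(I-\Pi).$$

Split the domain of $Y_l$ along $\hat z_{l-1}$ and its target along $\hat z_l$. By (11), the norms of the four blocks are at most the entries of

$$\begin{pmatrix}\rho_1&\epsilon\\3\gamma&\rho_1\end{pmatrix}.$$

For $\epsilon$ small in terms of $k$, a product of $j\le k$ consecutive $Y$'s thus has norm at most $Ck\rho_1^j$. Lemma 3 with $d=\min\{1,\rho_1/\gamma\}$ gives the same bound for $j$ consecutive $U$'s. Here $C$ does not depend on $k$.

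Expand $\prod_l(Y_l+U_l)$. By the second bound of Lemma 3, a word containing $YU\cdots UY$ has norm at most $C_k\epsilon$. Every other word has the form $U\cdots U\,Y\cdots Y\,U\cdots U$, and there are at most $(k+1)^2$ of these. The product therefore has norm at most

$$Ck^5\rho_1^k+C_k\epsilon\le\rho^k/8$$

for large $k$ and then small $\epsilon$. This fails with probability at most $e^{-c_2m}$, where $c_2$ depends on neither $\epsilon_1$ nor $t_0$.

*Step 4: all slopes.* Round the entries of $S_l-D_l$ toward zero to multiples of $\epsilon$. The resulting $S_l$ stays in $\mathcal S_l$, and the product changes by at most $C_k\epsilon\le\rho^k/8$. Each rounded difference has at most $\epsilon_1^2m/\epsilon^2$ nonzero entries. For small $\epsilon_1$ there are at most $e^{c_2m/2}$ rounded $k$-tuples, so a union bound proves (ii). ∎

*Proof of Theorem 2.* Put $r_0=r/(2(1+3\gamma)^k)$. Let $\bar z_{s,l},\bar h_{s,l}$ denote the run at $w_0$ restarted at $s$. Apply Lemma 5 to every window $(s,s+t_0+k]$ inside $(0,L]$. There are at most $N$ distinct windows. Also require $\|M_0\|\le3\gamma$ and $\|W_1y_l\|\le2\tau\sqrt{mn}$ for all $l$ at initialization.

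Take the radius $c\sqrt m$ small. Then, over at most $t_0+2k$ steps from a state of norm $O(\sqrt m)$, replacing $w_0$ by $w$ changes states and pre-activations by at most $r_0\sqrt m/4$.

Consider the run at $w$ started from zero at any time $s_0\ge0$. For every multiple $s\ge s_0$ of $k$ with $s+t_0+k\le L$, we claim that

$$\|z_{s+t_0}-\bar z_{s,s+t_0}\|\le r_0\sqrt m.\tag{12}$$

For the first such $s$, this follows from (i) for the window at $s_0$.

Given (12), continue from $z_{s+t_0}$ for $k$ steps with weights $w_0$. The pre-activations stay within $r\sqrt m/2$ of $\bar h_{s,l}$. By (ii), the final state is within $r_0\sqrt m/4$ of $\bar z_{s,s+t_0+k}$. Changing the weights to $w$ costs $r_0\sqrt m/4$. By (i), changing the reference to $\bar z_{s+k,s+t_0+k}$ costs the same. This proves (12) for $s+k$.

It follows that all states have norm at most $C\sqrt m$. Moreover, on each block $(s+t_0,s+t_0+k]$, every such run has $h_l\in B(\bar h_{s,l},r\sqrt m)$. For slopes between two such runs, the product of the factors $S_lM(w)$ over a block has norm at most $\rho^k$, after reducing $c$. Whole blocks cover any time interval after $s_0$ except for boundedly many steps. This proves (b). Taking divided differences proves the restart bound in (a).

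For a constant input, the restarted state at time $l$ is $z_{l-s}$, so $(z_l)$ is Cauchy. The limit $h_\infty$ lies in each of the $k$ closed balls above, which gives (b) for a DEQ.

Finally, unfolding (4) and using (a) and (b) proves (c). ∎

### C. Proofs of Lemma 1 and of the Estimate for Kinks

Put $\ell=\min\{L,\lceil C_1\log m\rceil\}$ with $C_1$ large.

*Proof of Lemma 1.* First let $L<\infty$. Put $s=L-\ell$ and $\epsilon=C\log m/\sqrt m$. By Theorem 2(a), we may restart both runs at $s$, at a cost of at most $1/m$.

By Lemma 4, $\hat q_l=\tau^2+\gamma^2\|z_{l-1}\|^2/m$ obeys $\hat q_{l+1}=\nu(\hat q_l)+O(\epsilon)$, with $\hat q_{s+1}=q_1$. Near $q_*$ we have $|\nu'|\le\rho$, and $q_i$ reaches this neighborhood in boundedly many steps. Hence $\hat q_{s+i}=q_i+O(\epsilon)$ uniformly in $i\le\ell$, and $|q_i-q_*|\le C\rho^i$.

Let $e_i=|z_{s+i}^\top z_{s+i}'/m-\Sigma_{s+i}|$. Then $e_0\le C\mathbf 1_{s>0}$, and Lemma 4 with (9) gives

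$$e_i\le\chi(q_{s+i})e_{i-1}+C\epsilon+C\rho^i\mathbf 1_{s>0}.$$

Since $\chi(q_l)\le\rho$ for all but finitely many $l$, we obtain $e_\ell\le C\epsilon$.

For constant sequences, (9) gives $|\Sigma_{l+1}-\Sigma_l|\le\chi(q_l)|\Sigma_l-\Sigma_{l-1}|+C\rho^l$. So $\Sigma_l$ converges geometrically, and the DEQ case follows from the case of length $\ell$. ∎

*The estimate for kinks.* Let $\theta=(R/\sqrt m)^{2/3}\ge m^{-1/3}$. For $i<\ell$, running only the last $\min\{L,2\ell\}$ steps changes $h^{(i)}$ by at most $1/m$. Apply Lemma 4 to this shorter run, with a trapezoidal majorant of the $2\theta$-neighborhood of the kinks. This gives $\pi(h^{(i)},\theta)\le C\theta$ w.o.p. By (10) and Theorem 2(c), $\|S^{(i)}-D^{(i)}\|_F^2\le Cm\theta$, as required. ∎

### D. Proof of Theorem 5

Put $s=10\log P$, so that $s\asymp\log m$. We use two published inequalities.

- For the uniform measure on a product of spheres of radius $\tau\sqrt n$, every locally Lipschitz $H$ and every $p\ge2$ satisfy
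$$\|H-\mathbb EH\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla H\|\,\big\|_{L^p}.\tag{13}$$
This follows from the logarithmic Sobolev inequality by [19].
- Let $X_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $b$. The matrix Chernoff bound [20] gives $\Pr[\|\sum_iX_i\|\ge u]\le d\,2^{-u/b}$ for $u\ge6\|\sum_i\mathbb EX_i\|$.

The next lemma follows the decoupling method in [21].

**Lemma 6.** *Let $\psi_1,\dots,\psi_T\in\mathbb R^P$ be independent, with $\|\psi_i\|\le C$ and $\|\langle\psi_i,u\rangle\|_{L^s}\le\varepsilon\|u\|$ for all $u$. Suppose $T\le P$ and $T\varepsilon^2\le1$. With probability at least $1-P^{-2}$, the off-diagonal part of their Gram matrix has norm at most $C\varepsilon\sqrt{Ts}+CP^{-6}$.*

*Proof.* Fix a set of indices $I$, and let $\Psi_I$ have rows $\psi_i$ for $i\in I$. Matrix Chernoff gives $\|\Psi_{I^c}\|^2\le Cs$ except with probability $Pe^{-s}$. Condition on such a $\Psi_{I^c}$.

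For $i\in I$, the vectors $\Psi_{I^c}\psi_i$ are independent, and their second-moment matrices have norm at most $C\varepsilon^2s$. By the Minkowski and Markov inequalities, each has length at most $C\varepsilon\sqrt T$ except with probability $e^{-s}$. Truncate them at this length and apply matrix Chernoff again. We get $\|\Psi_I\Psi_{I^c}^\top\|^2\le CT\varepsilon^2s$, with total failure probability at most $3P^{-9}$.

By Markov's inequality, with probability at least $1-P^{-2}$ this bound fails for at most a fraction $3P^{-7}$ of the sets $I$. For those sets the norm is at most $CT$. The off-diagonal part of a matrix is four times the average over $I$ of its $(I,I^c)$ block, which finishes the proof. ∎

*Proof of Theorem 5.* All weights below are at initialization. W.o.p., $\|W_1\|\le C\sqrt n$, $\|M\|\le3\gamma$ and $\|a\|\le2\sqrt m$. We write $y$ for a whole sample.

*Step 1: unfolding to logarithmic depth.* Write $\delta_0^{(j)}=A^{(j)}a/\sqrt m$, where $A^{(j)}=D^{(j)}M^\top\cdots M^\top D^{(0)}$. Hats refer to the network that runs only the last $\ell$ steps, with $\hat A^{(j)}=0$ for $j\ge\ell$. If $\ell=L$, nothing changes.

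Otherwise, Theorem 2(a) gives $\|D^{(j)}-\hat D^{(j)}\|\le C\rho^{\ell-j}\sqrt m$. Telescoping, with Theorem 2(b) for both networks, gives w.o.p.

$$\sum_j\|A^{(j)}-\hat A^{(j)}\|\le C\ell\rho^\ell\sqrt m\le1/P\tag{14}$$

for large $C_1$. Hence the $W_1$-block of $g_0$ is within $C/P$, in Frobenius norm, of

$$\phi(y)=\sum_{j<\ell}\hat\delta^{(j)}y^{(j)\top}/\sqrt n.$$

*Step 2: the Hessian bound in the input.* Move $y$ to a sufficiently close $y'$ in the truncated network. By continuity of $\sigma'$, the product bounds persist, so each pre-activation changes by at most $C\|y'-y\|$. The derivation of (6) applies with no change of weights. With (5) and (7), it gives w.o.p.

$$\|\nabla_y\hat\delta^{(j)}\|\le C(j+1)^2\rho^j\log m/\sqrt m,\tag{15}$$

where the left side is the local Lipschitz constant.

*Step 3: independent samples have different backward vectors.* Put $\zeta=\hat\delta^{(0)}$ for an RNN and $\zeta=\sum_j\hat\delta^{(j)}$ for a DEQ. We claim that independent samples satisfy

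$$\|\zeta(y)-\zeta(y')\|\ge c\quad\text{w.o.p.}\tag{16}$$

Their last inputs are nearly orthogonal w.o.p. The Gaussian pair that Lemma 4 attaches to their last truncated pre-activations thus has covariance matrix between $\tau^2I/2$ and $CI$. Since $\sigma'$ is continuous and not constant, $\mathbb E(\sigma'(u)-\sigma'(u'))^2\ge c$ on this compact set. So the matrices $D=D^{(0)}(y)$ and $D'=D^{(0)}(y')$ satisfy $\|D-D'\|_F\ge c\sqrt m$.

Up to the error in (14), $\zeta(y)-\zeta(y')=Ba/\sqrt m$. For an RNN, $B=D-D'$. For a DEQ, summing the geometric series gives

$$B=(I-DM^\top)^{-1}(D-D')(I-M^\top D')^{-1}.$$

In both cases $\|B\|\le C$ and $\|B\|_F\ge(1+3\gamma)^{-2}\|D-D'\|_F$. Since $a$ is independent of $B$, Gaussian concentration proves (16).

*Step 4: small marginals.* By Markov's inequality, w.o.p. over the weights, the preceding statements hold w.o.p. over the samples. Fix such weights. Expectations are now over $y$.

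For every $y$, both $\|\hat\delta^{(j)}\|$ and its local Lipschitz constant are at most $m^{C_2}$, because $\ell=O(\log m)$. The exponent $C_2$ does not depend on the number $A$ in the definition of w.o.p. For large $A$, exceptional samples therefore contribute at most $1/m$ to their $L^{2s}$ norms. By (15),

$$\Lambda_j:=\big\|\,\|\nabla_y\hat\delta^{(j)}\|\,\big\|_{L^{2s}}\quad\text{satisfies}\quad\sum_j\Lambda_j\le C\log m/\sqrt m.$$

Define

$$\tilde\delta^{(j)}=\hat\delta^{(j)}-\mathbb E\hat\delta^{(j)},\qquad\tilde\phi=\sum_j\tilde\delta^{(j)}y^{(j)\top}/\sqrt n,\qquad\mu=\mathbb E\tilde\phi.$$

Let $\|U\|_F=1$. Applying (13) coordinatewise, and then Minkowski's inequality, gives

$$\big\|\,\|U^\top\tilde\delta^{(j)}\|\,\big\|_{L^s}\le C\sqrt s\,\Lambda_j,\qquad\big\|\,\|Uy^{(j)}\|\,\big\|_{L^{2s}}\le C\sqrt s.$$

By the product rule,

$$\|\nabla_y\langle\tilde\phi,U\rangle\|\le\frac1{\sqrt n}\sum_j\Big(\|\nabla_y\hat\delta^{(j)}\|\,\|Uy^{(j)}\|+\|U^\top\tilde\delta^{(j)}\|\Big).$$

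Hölder's inequality and a second use of (13) yield

$$\|\langle\tilde\phi-\mu,U\rangle\|_{L^s}\le\varepsilon:=\frac{C\log^2m}{\sqrt{mn}}.\tag{17}$$

*Step 5: projection.* Let $\mathcal V$ be spanned by $\mu$ and the matrices $(\mathbb E\hat\delta^{(j)})v^\top$ with $v\in\mathbb R^n$. Its dimension is at most $\ell n+1$. Let $\psi$ be the projection of $\phi$ onto $\mathcal V^\perp$. It is also the projection of $\tilde\phi-\mu$, so it satisfies (17). Moreover, $\|\psi\|_F\le\|\phi\|_F\le C$ w.o.p.

We now bound $\|\psi\|_F$ from below. By independence,

$$\Pr[\|\zeta-\mathbb E\zeta\|<c/2]^2\le\Pr[\|\zeta(y)-\zeta(y')\|<c],$$

so (16) gives $\|\zeta-\mathbb E\zeta\|\ge c/2$ w.o.p. For a DEQ, $\|\tilde\phi\|_F=\tau\|\zeta-\mathbb E\zeta\|$. For an RNN, the $\ell$ vectors $y^{(j)}/\sqrt n$ have mutual inner products $O(\log m/\sqrt n)$ w.o.p., so $\|\tilde\phi\|_F\ge\frac\tau2\|\zeta-\mathbb E\zeta\|$.

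Bessel's inequality gives $\|\mu\|_F\le C/\sqrt n$. Apply (17) to an orthonormal basis of $\mathcal V$ and use the Minkowski and Markov inequalities. The component of $\tilde\phi-\mu$ in $\mathcal V$ then has norm at most $e\varepsilon\sqrt{\ell n+1}$, except with probability $e^{-s}$. Both of these bounds tend to zero. Hence $c\le\|\psi\|_F\le C$ except with probability $2e^{-s}$.

*Step 6: conclusion.* Apply Lemma 6 to the $T$ copies of $\psi$, each set to zero if its norm exceeds $C$. Since $P\asymp mn$, the off-diagonal part of their Gram matrix has norm at most

$$C\sqrt{T\log^5P/P}+CP^{-6}.$$

Under the assumed bound on $T$, this is less than half of the least diagonal entry. Projecting the rows of a matrix can only decrease their Gram matrix. By (14), undoing the truncation changes singular values by at most $C\sqrt T/P$. This proves (a).

GD on $\mathcal L_\alpha$ is GD on $\mathcal L$ with labels $F(w_0)+x/\alpha$ and step size $\eta\alpha^2$. Apply Theorem 1 with $\lambda_0=c$ and $R=C/\sqrt T$, which is admissible because $\alpha\ge T$. By Theorem 3, $\|J_0\|^2\le CT$, and all the matrices in Theorem 1 lie within

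$$C\sqrt T\,R\log m/\sqrt m=O(\log m/\sqrt m)$$

of $J_0$. This proves (b). The failure probabilities sum to less than $1/m$. ∎
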